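# With exact mean weights, the linearized designing rule learns the binary perceptron from $N+O(1)$ patterns on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student must identify the hidden $\pm1$ weights of a perceptron with an odd number $N$ of inputs by designing $\pm1$ training patterns. Zhou proposed drawing each pattern from a Boltzmann distribution that makes it nearly orthogonal to the mean weight vector of the version space. With approximate means his simulations needed about $2.3N$ patterns, and he suggested correcting the rule for ergodicity breaking in order to approach the limit $N$. We prove that the rule needs no such correction. With exact means and exact sampling at any fixed inverse temperature, it identifies every teacher after $N+O(1)$ patterns in expectation. This holds even though the version space does break up, mostly into isolated points. We also prove a converse for a uniformly random teacher. If the mean is replaced by any estimate in $[-1,1]^N$ that is not too short, the expected excess over $N$ equals the accumulated squared misalignment of the estimate, up to constant factors and an additive constant. These results count patterns and do not give an efficient way to compute the means.

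## I. Introduction

The binary perceptron with weight vector $T\in\Omega\equiv\{-1,+1\}^N$ assigns the label $\operatorname{sign}(\xi\cdot T)$ to a pattern $\xi\in\Omega$. We take $N$ odd, so there are no ties. In the teacher–student problem $T$ is hidden and must be inferred from labeled patterns. Each label carries at most one bit, so at least $N$ patterns are needed on average. For independent random patterns the predicted number is about $1.25N$ [1].

Zhou [2] studied the active problem, in which the student designs the patterns. He gave a deductive algorithm using about $N+\log_2N$ patterns, which is to our knowledge the best published bound. He also considered bisecting the version space, the set of weight vectors consistent with the labels. A Gaussian approximation reduces bisection to a linear rule: the new pattern should be orthogonal to the mean of the version space. With approximately computed means this rule needed about $2.3N$ patterns, or $1.9N$ with additional orthogonality constraints. Zhou suggested that the version space may divide into well-separated clusters, and that the linear rule should then be modified. He left open whether such a modification could bring the count close to $N$.

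Querying at the decision boundary of a single student goes back to Refs. [3,4]. Query by committee approaches bisection as the committee grows [5], and a positive information gain per query is known for continuous weights [6]. For a Gaussian teacher and a pool of patterns, Cui, Saglietti and Zdeborová [7] observed nearly one bit per query numerically, using message-passing estimates of the means. Any hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ on each side [8]. That guarantee loses a constant factor, and it does not apply to the non-convex version space of a binary perceptron.

In this work we determine how far the linear rule can go. With exact means and exact Boltzmann sampling at a fixed temperature, its expected loss over the entire learning process is a bounded number of patterns. For large $N$ it therefore beats the deductive algorithm on average, and no modification can save more than a constant on average over teachers. We also bound, from both sides, the cost of using inexact means.

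Section II states the results, and Sections III and IV collect basic estimates. Section V contains the main argument: an unbalanced split can occur only while a certain bounded martingale is moving. The idea that observations use up posterior correlations is borrowed from pinning and stochastic localization [9,10]. Section VI proves that the version space breaks up, and Section VII completes the count.

## II. Designing with a guide vector

Let $T$ be uniform on $\Omega$. After $P$ samples $(\xi^\mu,\sigma^\mu)$ the version space is $\Sigma_P$. Write $\langle\cdot\rangle_P$ for the uniform average over $J\in\Sigma_P$, and $m_P=\langle J\rangle_P$ for the mean weight vector. Inference is complete at the time
$$\tau=\min\{P:|\Sigma_P|=1\},$$
when $m_\tau=T$. For convenience we let the process continue after $\tau$.

At stage $P$ the student chooses a *guide vector* $v_P\in[-1,1]^N$, using the past samples and possibly private randomness. The pattern $\xi^{P+1}$ is drawn from
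$$\nu(\xi)\propto\exp\bigl(-\beta\,|\xi\cdot v_P|\bigr),\tag{1}$$
where $\beta\in(0,\infty)$ does not depend on $N$. For $v_P=m_P$ this is the Boltzmann distribution of Ref. [2], whose annealing schedule ends at $\beta\approx138$ for every $N$.

**Theorem 1.** *Let $v_P=m_P$. There is a constant $C=C(\beta)$ such that, for every odd $N$,*
$$N\le\mathbb E\,\tau\le N+C,\qquad \mathbb E\,|\tau-N|\le C .$$
*The same bounds hold for each fixed teacher.*

A very short guide vector has almost no effect in Eq. (1). For general guides we therefore assume that, for some fixed $\eta>0$ and all $P$,
$$|v_P|\ge\eta\,\min\bigl(|m_P|,\sqrt P\bigr),\tag{2}$$
where $|\cdot|$ is the Euclidean norm. This holds with $\eta=1$ for the exact mean and for every guide in $\Omega$. Let $m_P^\perp$ be the component of $m_P$ orthogonal to $v_P$, and define the accumulated misalignment
$$\Lambda=\mathbb E\sum_{P<\tau}\lambda_P,\qquad \lambda_P=\frac{|m_P^\perp|^2}{N}.$$

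**Theorem 2.** *Under condition (2) there are constants $c,C>0$, depending only on $\beta$ and $\eta$, such that*
$$c\Lambda-C\le\mathbb E\,\tau-N\le C\Lambda+C.\tag{3}$$
*Moreover, if each $v_P$ is a fresh uniformly random member of $\Sigma_P$, then $\mathbb E\,\tau\ge(1+c)N-C$.*

Thus a guide satisfying (2) achieves $\mathbb E\,\tau=(1+o(1))N$ if and only if $\Lambda=o(N)$.

Call $J\in\Sigma_P$ *$\delta$-isolated* if no other member of $\Sigma_P$ lies within Hamming distance $\delta N$ of $J$ or of $-J$.

**Theorem 3.** *Assume (2) and fix $0<\alpha\le1/2$. There are $\delta,c,C>0$, depending only on $\alpha,\beta,\eta$, such that for every $P\ge\alpha N$ the expected fraction of members of $\Sigma_P$ that are not $\delta$-isolated is at most $Ce^{-c\sqrt N}$.*

By Eq. (4) below, $|\Sigma_P|\ge2^{N-P-k}$ with probability at least $1-2^{-k}$. At any fixed density $0<P/N<1$, the version space therefore typically has exponentially many well-separated pieces.

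In the proofs, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\beta,\eta$ and, where these occur, the fixed parameters $\alpha,\epsilon$.

## III. Entropy accounting

Let $\mathcal F_P$ be generated by the first $P$ samples and $v_0,\dots,v_P$. Given $\mathcal F_P$, the teacher is uniform on $\Sigma_P$ and independent of $\xi^{P+1}$. We drop the index $P$ when the stage is fixed, and write $\nu[F]$ for the average of $F$ under (1). Put
$$\sigma_J=\operatorname{sign}(\xi\cdot J),\qquad b=\langle\sigma_J\rangle,\qquad B_P=\nu[b^2],\qquad S_P=\nu(|b|<1).$$
The next label is $\pm1$ with probability $(1\pm b)/2$. So $B_P$ measures the imbalance of the split, and $S_P$ is the probability that the version space is split at all.

Each nonempty part of the split contributes $1/|\Sigma_P|$ to the expectation of $1/|\Sigma_{P+1}|$. Hence $\mathbb E[\,|\Sigma_{P+1}|^{-1}\mid\mathcal F_P]=(1+S_P)/|\Sigma_P|$, and
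$$\mathbb E\frac1{|\Sigma_P|}\le2^{P-N},\qquad\sum_P\mathbb E\frac{S_P}{|\Sigma_P|}\le1.\tag{4}$$
In particular, if $A\subset\Omega$ is determined by $\mathcal F_P$ and always has at most $A_0$ elements, then
$$\Pr(T\in A)\le2^{P-N}A_0.\tag{5}$$

We next need a crude bound on $\tau$. Let $J\ne J'$ differ on the index set $I$, and put
$$X=\sum_{i\notin I}\xi_iJ_i,\qquad X_I=\sum_{i\in I}\xi_iJ_i.\tag{6}$$
Then $X+X_I$ is odd, and $\sigma_J\ne\sigma_{J'}$ exactly when $|X|<|X_I|$.

The Hobby–Rice theorem [11] says that any two integrable functions on an interval are both orthogonal to some $\pm1$-valued step function with at most two sign changes. Given any $\xi$, apply it on $[0,N]$ to the functions with values $\xi_iJ_i\mathbf 1_{i\notin I}$ and $\xi_iv_i$ on $(i-1,i)$. Rounding the sign changes to integers shows that flipping one interval of entries of $\xi$ achieves $|X|\le2$ and $|\xi\cdot v|\le2$.

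If now $|X|=2$, flip an entry outside $I$ to make $X=0$. If $|X|=1$ and $X_I=0$, flip an entry in $I$. The resulting pattern separates $J$ from $J'$ and has $|\xi\cdot v|\le4$. This map on patterns is at most $(N+1)^3$-to-one, so $\nu(\sigma_J\neq\sigma_{J'})\ge e^{-4\beta}(N+1)^{-3}$. It follows that $\Pr(\tau>P)\le2^Ne^{-cP/N^3}$, and
$$\sum_P\Pr(\tau>P)^{1/2}\le CN^4.\tag{7}$$

Since $\Lambda\le\mathbb E\,\tau\le CN^4$, bounded values of $N$ can be absorbed into the constants, and we may assume that $N$ is large. Call a sequence of events, one for each stage, *negligible* if each has probability at most $Ce^{-c\sqrt N}$. By (7) and the Cauchy–Schwarz inequality, the expected number of stages $P<\tau$ at which such events occur is $O(1)$.

Given the pattern, the expected decrease of $\log_2|\Sigma_P|$ is the binary entropy $H$ of $(1+b)/2$. It satisfies $b^2/2\le1-H\le b^2$. The total decrease up to time $\tau$ is $N$, so for every odd $N$
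$$\tfrac12\mathcal B\le\mathbb E\,\tau-N\le\mathcal B,\qquad\mathcal B\equiv\mathbb E\sum_{P<\tau}B_P.\tag{8}$$
It remains to compare $\mathcal B$ with $\Lambda$.

## IV. Statistics of a designed pattern

The entries of $v$ may have arbitrary arithmetic structure. To avoid its effects we enclose $w(x)=e^{-\beta|x|}$ between band-limited functions, in the manner of Beurling and Selberg [12]. Our convention is $W(x)=\int\hat W(s)e^{isx}ds$.

Let $\psi(x)=[\sin(x/60)/(x/60)]^6$. Its transform is a sixfold convolution of uniform densities. It is therefore of class $C^4$, supported on $[-0.1,0.1]$, positive inside this interval, and convex near its endpoints. Choose $\ell$ so large that $\hat\psi+\hat\psi''/\ell^2$ is nonnegative everywhere and positive at $0$. Define
$$W_-(x)=e^{-\beta\ell}\Bigl(1-\frac{x^2}{\ell^2}\Bigr)\psi(x),\qquad W_+(x)=C(1+x^2)\bigl[\psi(x-1)+\psi(x+1)\bigr].$$
Both transforms are even, of class $C^2$, and supported on $[-0.1,0.1]$. Also $\hat W_-\ge0$ and $\hat W_-(0)>0$. Since $W_+$ is of exact order $(1+|x|)^{-4}$, a large enough $C$ gives
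$$W_-\le w,\qquad|W_-|\le W_+,\qquad(1+|x|)\,w\le W_+ .$$

Let $\mathbb E_0$ denote the uniform average over $\xi\in\Omega$, and put
$$\varphi(z)=\mathbb E_0e^{i\xi\cdot z}=\prod_j\cos z_j,\qquad L=1+|v|.$$
Let $Z=\mathbb E_0w(\xi\cdot v)$ and $Z_\pm=\mathbb E_0W_\pm(\xi\cdot v)=\int\hat W_\pm(s)\varphi(sv)\,ds$. For $|s|\le0.1$ we have $e^{-s^2|v|^2}\le\varphi(sv)\le e^{-s^2|v|^2/2}$. Therefore
$$c/L\le Z_-\le Z\le Z_+\le C/L,\qquad\nu\bigl[|\xi\cdot v|\bigr]\le C.\tag{9}$$
Define $\nu_\pm[F]=\mathbb E_0[F\,W_\pm(\xi\cdot v)]/Z_\pm$, noting that $\nu_-$ is a signed average. Then $|\nu_\pm[F]|\le C\sup|F|$, and
$$\nu_-[F]\le C\nu[F],\qquad\nu[F]\le C\nu_+[F]\qquad\text{for }F\ge0.\tag{10}$$

For $v\neq0$ put $\hat v=v/|v|$, and decompose each weight vector as
$$J/\sqrt N=a\,\hat v+g\,u,\qquad g=\sqrt{1-a^2},$$
where $u$ is a unit vector orthogonal to $v$, chosen arbitrarily if $g=0$. Thus $g=g(J)$ is the sine of the angle between $J$ and $v$. For $v=0$ set $a=0$ and $g=1$.

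**Lemma 4.** *Fix $\epsilon>0$. The following hold uniformly in $v\in[-1,1]^N$.*

*(a) For all $y\in\mathbb R^N$, $\nu[e^{\xi\cdot y}]\le Ce^{|y|^2}$.*

*(b) If $g(J)\ge\epsilon$, then $\nu(|\xi\cdot J|\ge c\sqrt N)\ge1/2$.*

*(c) If $g(J)\ge\epsilon$, $|v|^2\ge\epsilon N$, and $J'$ is at Hamming distance $1\le d\le cN$ from $J$, then $\nu(\sigma_J\ne\sigma_{J'})\ge c\sqrt{d/N}$.*

For a second vector $J'$ write $a',g',u'$ for the corresponding quantities, and let $\rho=u\cdot u'$ be the transverse overlap. Call $(J,J')$ *regular* if $g\ge\epsilon$ and $g'\sqrt{1-\rho^2}\ge\epsilon$. These two numbers are the distance of $J/\sqrt N$ from the line through $\hat v$, and the distance of $J'/\sqrt N$ from the plane spanned by $\hat v$ and $u$.

**Lemma 5.** *Fix $\epsilon>0$. Uniformly in nonzero $v\in[-1,1]^N$ and in regular pairs,*
$$\nu_\pm[\sigma_J\sigma_{J'}]=\frac2\pi\arcsin\rho+O\Bigl(\frac1{L\sqrt N}+\frac{a^2+a'^2}{L^2}\Bigr).\tag{11}$$

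Both lemmas are Fourier calculations, carried out in the appendices.

## V. Imbalance is paid for by learning

We control the imbalance through two independent copies of $J$, as is usual for random projections [13]. From now on $\langle\cdot\rangle$ also denotes the average over two independent uniform members $J,J'$ of $\Sigma_P$.

Expand $1-\sqrt{1-z}=\sum_{j\ge1}c_jz^j$, where $c_j>0$ and $\sum_j c_j=1$. For a unit vector $x\in\mathbb R^N$ define the Hilbert-space vectors
$$\chi(x)=\bigoplus_{j\ge1}\sqrt{c_j}\,x^{\otimes2j},\qquad\phi(x)=x\oplus\chi(x).$$
Then $\|\chi(x)\|=1$ and $\|\phi(x)\|^2=2$. The reason for this choice is the identity
$$\bigl(\chi(J/\sqrt N),\chi(\hat v)\bigr)=1-g(J).\tag{12}$$
It lets one fixed feature map track $g(J)$ while the guide vector changes.

The process $\Phi_P=\langle\phi(J/\sqrt N)\rangle_P$ is a martingale with $\|\Phi_P\|^2\le2$. Put
$$\tilde\phi_J=\phi(J/\sqrt N)-\Phi_P,\qquad D_P=\nu\bigl[\|\langle\sigma_J\tilde\phi_J\rangle\|^2\bigr].$$
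The label $\sigma$ has probability $(1+\sigma b)/2$ and changes $\Phi_P$ by $\sigma\langle\sigma_J\tilde\phi_J\rangle/(1+\sigma b)$. If $|b|=1$, then $\langle\sigma_J\tilde\phi_J\rangle=0$. The conditional mean squared increment is therefore at least $D_P$, and
$$\sum_P\mathbb E\,D_P\le2.\tag{13}$$

Let $\gamma_P$ be the fraction of pairs in $\Sigma_P\times\Sigma_P$ that are not regular, and define the remainder
$$R_P=\gamma_P+\frac1{L\sqrt N}+\frac{\langle a^2\rangle}{L^2}.\tag{14}$$

**Proposition 6.** *At every stage with $v\ne0$,*
$$B+\langle\rho^2\rangle\le C(\lambda+D+R),\qquad\lambda\le C(B+D+R).\tag{15}$$

*Proof.* By Lemma 5 and the boundedness of $\nu_\pm$,
$$\Bigl\langle\,\Bigl|\nu_\pm[\sigma_J\sigma_{J'}]-\tfrac2\pi\arcsin\rho\Bigr|\,\Bigr\rangle\le CR.\tag{16}$$
Let $M=\langle\tilde\phi_J\otimes u\rangle$. The Taylor coefficients of $\arcsin$ are nonnegative, and
$$\bigl\langle(\tilde\phi_J,\tilde\phi_{J'})\rho^k\bigr\rangle=\bigl\|\langle\tilde\phi_J\otimes u^{\otimes k}\rangle\bigr\|^2\ge0 .$$
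Keeping only the term $k=1$, and then using (16) and (10), we obtain
$$\|M\|^2\le\bigl\langle(\tilde\phi_J,\tilde\phi_{J'})\arcsin\rho\bigr\rangle\le\tfrac\pi2\,\nu_-\bigl[\|\langle\sigma_J\tilde\phi_J\rangle\|^2\bigr]+CR\le C(D+R).\tag{17}$$
The same argument with the scalar $1$ in place of $\tilde\phi_J$ gives
$$|\langle u\rangle|^2\le C(B+R).\tag{18}$$

Note that $\langle gu\rangle=m^\perp/\sqrt N$ has squared norm $\lambda$. Project the first tensor factor of $M$ onto the subspace of $\mathbb R^N$ orthogonal to $v$. Separately, pair that factor with the unit vector $\chi(\hat v)$ and use (12). Neither operation increases the norm, so
$$\bigl\|\langle g\,u\otimes u\rangle-\langle gu\rangle\otimes\langle u\rangle\bigr\|\le\|M\|,\qquad\bigl|\langle g\rangle\langle u\rangle-\langle gu\rangle\bigr|\le\|M\|.\tag{19}$$
The second inequality gives $\lambda\le2\|M\|^2+2|\langle u\rangle|^2$. With (17) and (18), this proves the second half of (15).

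For the first half, (19) shows that both
$$\langle gg'\rho^2\rangle=\|\langle g\,u\otimes u\rangle\|^2\quad\text{and}\quad\langle gg'\rangle\,|\langle u\rangle|^2$$
are at most $2\|M\|^2+2\lambda$. On regular pairs $gg'\ge\epsilon^2$. Consequently
$$\langle\rho^2\rangle+|\langle u\rangle|^2\le2\gamma+4\epsilon^{-2}(\|M\|^2+\lambda)\le C(\lambda+D+R).$$
Finally, $\arcsin\rho\le\rho+\rho^2$ and $\langle\rho\rangle=|\langle u\rangle|^2$. By (10) and (16),
$$B\le C\nu_+[b^2]\le C\bigl(|\langle u\rangle|^2+\langle\rho^2\rangle+R\bigr).\qquad\square$$

No assumption on the shape of the version space was used here. Its geometry enters only when we sum the remainders.

## VI. Breakup of the version space

For independent patterns, isolation of typical solutions was predicted by Huang and Kabashima [14] and proved in Refs. [15–17]. We use the first-moment count around a planted solution that is familiar from this work. Our patterns are adaptive, so we must first show that the guide vector cannot shield the neighbors of the teacher.

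Since $1-|a|\le g^2$, the point $J/\sqrt N$ is within distance $\sqrt2\,g$ of $\hat v$ or $-\hat v$. The vectors with $g<1/10$ therefore form at most two sets of Hamming diameter at most $N/50$. Such a set has at most $2^{N/4}$ elements. By (5), at every stage $P\le N/2$,
$$\Pr\bigl(g(T)<1/10\bigr)\le2^{1-N/4}.\tag{20}$$

For $1\le n\le N/2$ consider the Hebb vector $h_n=\sum_{\mu\le n}\sigma^\mu\xi^\mu$. We claim that, except with probability $Ce^{-cn}$,
$$h_n\cdot T\ge c\,n\sqrt N,\qquad|h_n|\le C\sqrt{nN}.\tag{21}$$
For the first bound, write $h_n\cdot T=\sum_{\mu\le n}|\xi^\mu\cdot T|$. Given $T$ and the past, Lemma 4(b) makes each term at least $c\sqrt N$ with probability at least $1/2$, unless $g(T)<1/10$ at that stage. Azuma's inequality and (20) now apply.

For the second bound, Lemma 4(a) gives $\nu[e^{c(\xi\cdot z)^2}]\le C$ for every unit vector $z$. Iterating over stages, $\sum_{\mu\le n}(\xi^\mu\cdot z)^2$ exceeds $tN$ with probability at most $C^Ne^{-ctN}$. Take a large constant $t$ and a union bound over a $\frac12$-net of at most $5^N$ unit vectors. Except with probability $e^{-N}$, we get $|h_n|\le2\max_z h_n\cdot z\le2\sqrt{ntN}$. This proves (21).

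Now let $P\ge1$ and $n=\min(P,\lfloor N/2\rfloor)$. Every $J\in\Sigma_P$ has $h_n\cdot J>0$. Since $T$ is conditionally uniform on $\Sigma_P$, Markov's inequality and (21) show that at least half of $\Sigma_P$ has $h_n\cdot J\ge cn\sqrt N$, except with probability $Ce^{-cn}$. Using $|m_P|\ge h_n\cdot m_P/|h_n|$ and condition (2), we find
$$\Pr\bigl(\min(|m_P|^2,|v_P|^2)<cn\bigr)\le Ce^{-cn}.\tag{22}$$
We also see that $m_P$, and hence $v_P$, never vanishes for $P\ge1$.

*Proof of Theorem 3.* The expected fraction of non-isolated members equals the probability that $T$ is not isolated in $\Sigma_P$. This probability does not increase with $P$, so it suffices to treat $P=n=\lfloor\alpha N\rfloor$.

Suppose (21) holds and $J$ is within Hamming distance $\delta N$ of $-T$. For small $\delta$,
$$h_n\cdot J\le-h_n\cdot T+2\sqrt{\delta N}\,|h_n|<0,$$
so $J\notin\Sigma_n$.

Call a stage good if $g(T)\ge1/10$ and $|v|^2\ge cN$. By (20) and (22), all stages in $[n/2,n)$ are good except with probability $Ce^{-cN}$. Condition on $T$, and let $J$ be at distance $1\le d\le\delta N$ from it. By Lemma 4(c), the probability that all these stages are good and $J$ survives them is at most $e^{-c\sqrt{dN}}$. For small $\delta$ we have $d\ln(eN/d)\le\frac c2\sqrt{dN}$ throughout this range. Hence
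$$\sum_{1\le d\le\delta N}\binom Nd e^{-c\sqrt{dN}}\le\sum_{d\ge1}e^{-\frac c2\sqrt{dN}}\le Ce^{-\frac c2\sqrt N}.\qquad\square$$

## VII. Summing over the learning process

Fix $\delta\le1/50$ for which Theorem 3 holds with $\alpha=1/2$. Let $f_P$ be the fraction of members of $\Sigma_P$ that are not $\delta$-isolated. Define regular pairs with $\epsilon=\sqrt\delta/3$. We shall show that
$$\mathbb E\sum_{1\le P<\tau}R_P\le C+C\min(\Lambda,\mathcal B)+C\mathcal B/N.\tag{23}$$

*Irregular pairs.* The unit vectors within distance $\epsilon$ of a plane through the origin lie within $\sqrt2\,\epsilon$ of its unit circle. They are covered by $C$ balls of radius $3\epsilon$. The vectors $J$ with $J/\sqrt N$ in one such ball have mutual Hamming distances at most $9\epsilon^2N=\delta N$. There are at most $2^{N/4}$ of them, and at most one is an isolated member of $\Sigma_P$. Applying this to the two conditions for regularity gives
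$$\gamma_P\le\frac{C\,2^{N/4}}{|\Sigma_P|},\qquad\gamma_P\le\frac C{|\Sigma_P|}+2f_P.\tag{24}$$

*Early stages, $1\le P<N/2$.* By (4) and (24), $\mathbb E\gamma_P\le C2^{-N/4}$. By (22), $\mathbb E L^{-4}\le C/P^2$. Hoeffding's inequality and (5) give
$$\Pr(|T\cdot\hat v_P|\ge x)\le2^{P+1}e^{-x^2/2}.$$
Hence $\mathbb E\langle a^2\rangle^2\le\mathbb E\langle a^4\rangle\le CP^2/N^2$. Hölder's inequality now yields
$$\mathbb E R_P\le C2^{-N/4}+\frac C{\sqrt{PN}}+\frac CN .$$
The sum of this bound over the early stages is $O(1)$.

*Late stages, $N/2<P<\tau$.* By Theorem 3, Markov's inequality and (22), the events on which
$$f_P\le1/N,\qquad|v_P|^2\ge cN\tag{25}$$
fails are negligible. Since $R_P\le3$, they contribute $O(1)$. When (25) holds, (24) gives
$$R_P\le\frac C{|\Sigma_P|}+\frac CN .$$
By (8), the terms $C/N$ contribute at most $C\,\mathbb E\tau/N\le C+C\mathcal B/N$.

It remains to sum $1/|\Sigma_P|$. Since $B_P\ge1-S_P$, we always have
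$$\frac1{|\Sigma_P|}\le\frac{S_P}{|\Sigma_P|}+B_P.\tag{26}$$

We need a similar bound with $\lambda_P$ in place of $B_P$. If $J$ and $J'$ both have $g<\epsilon$, then $J'$ is within Hamming distance $2\epsilon^2N\le\delta N$ of $J$ or $-J$. So at most one such member of $\Sigma_P$ is isolated. As $|\Sigma_P|\ge2$ and (25) holds, at least a quarter of $\Sigma_P$ has $g\ge\epsilon$. For $Y=\langle|\xi\cdot J|\rangle$, parts (b) and (a) of Lemma 4 then give
$$\nu[Y]\ge c\sqrt N,\qquad\nu[Y^2]\le CN .$$
If $\xi$ does not split $\Sigma_P$, then $Y=|\xi\cdot m|$. By Lemma 4(a), (9) and (25),
$$\nu\bigl[|\xi\cdot m|\bigr]\le C|m^\perp|+\frac{|m|}{|v|}\,\nu\bigl[|\xi\cdot v|\bigr]\le C\sqrt{\lambda_PN}+C.$$
Applying the Cauchy–Schwarz inequality on the event of a split, we obtain $c\sqrt N\le C\sqrt{\lambda_PN}+C+C\sqrt{S_PN}$. Thus $S_P+\lambda_P\ge c$, and
$$\frac1{|\Sigma_P|}\le C\frac{S_P}{|\Sigma_P|}+C\lambda_P.\tag{27}$$
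Summing (26) or (27) with the help of (4) completes the proof of (23).

*Proof of Theorem 2.* At stage $0$ we have $B_0=\lambda_0=0$. Sum (15) over $1\le P<\tau$ and use (13) and (23). This gives
$$\mathcal B\le C\Lambda+C+C\mathcal B/N,\qquad\Lambda\le C\mathcal B+C.$$
Since $\mathcal B$ is finite and $N$ is large, the term $C\mathcal B/N$ can be absorbed into the left side. Equation (8) now gives (3).

Suppose that $v_P$ is a fresh uniform member of $\Sigma_P$. Then $(m_P,v_P)$ has the same law as $(m_P,T)$. The argument for (20) applies with $m_P$ in place of the guide. So for $1\le P\le N/2$, the sine of the angle between $m_P$ and $v_P$ is at least $1/10$, except with exponentially small probability. By (22), $\lambda_P\ge c$ with probability $1-o(1)$, uniformly for $N/4\le P\le N/2$. For this guide $\lambda_P>0$ implies $P<\tau$. Hence $\Lambda\ge cN$, and (3) gives the last claim. $\square$

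*Proof of Theorem 1.* Here $\Lambda=0$, so (3) and (8) give $N\le\mathbb E\,\tau\le N+C$. By (4), $\Pr(\tau\le N-k)\le2^{-k}$. Thus $\mathbb E(N-\tau)_+\le1$, which bounds $\mathbb E|\tau-N|$. Flipping one coordinate in the teacher and in all patterns preserves the labels and the probabilities (1). The law of $\tau$ is therefore the same for every teacher. $\square$

## VIII. Discussion

The clustering anticipated in Ref. [2] does occur, at every pattern density between $0$ and $1$, but it does not spoil the linear rule. For exact means, Eqs. (13), (15) and (23) give
$$\mathbb E\sum_{1\le P<\tau}\langle\rho^2\rangle_P\le C .$$
At a typical stage, the pieces of the version space are thus nearly orthogonal once their components along the mean are removed. A random pattern orthogonal to the mean divides them almost evenly.

The gap between $N$ and the simulated $2.3N$ must therefore come from the approximations in the implementation, namely the computed means and the annealed sampling. The computed means enter both the design and the read-out of the teacher, and Theorem 2 quantifies their cost in the design for guides satisfying (2). It also confirms the distinction drawn in Ref. [2] between using the mean and using one stored weight vector: even an exact sample from the version space wastes a linear number of patterns.

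Our constants are not explicit, and the proof does not cover the limit $\beta\to\infty$. The bound of Theorem 1 is in expectation, whereas the deductive algorithm has a worst-case guarantee and runs in polynomial time. The clustering may well make the exact means hard to compute. By Theorem 2, the remaining design question for this family of protocols is whether some efficiently computable guide achieves $\Lambda=o(N)$.

## Appendix A: Proof of Lemma 4

(a) Let $\mathbb E_y$ denote the product law proportional to $e^{\xi\cdot y}$. Then
$$|\mathbb E_ye^{is\xi_jv_j}|^2=1-\operatorname{sech}^2(y_j)\sin^2(sv_j).$$
Fourier inversion gives $\mathbb E_yW_+(\xi\cdot v)\le C/(1+\sqrt V)$, where
$$V=\sum_jv_j^2\operatorname{sech}^2y_j\ge|v|^2-|y|^2 .$$
Hence $L\le(1+\sqrt V)(1+|y|)$. By (9),
$$\nu[e^{\xi\cdot y}]\le CL\,\mathbb E_yW_+(\xi\cdot v)\prod_j\cosh y_j\le C(1+|y|)e^{|y|^2/2}\le Ce^{|y|^2}.$$

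(b) If $k$ has the parity of the number of coordinates and $t$ is real, then
$$\mathbb E_0\bigl[\mathbf 1_{\xi\cdot J=k}W_\pm(\xi\cdot v-t)\bigr]=\frac1\pi\int_{-\pi/2}^{\pi/2}\!\int\hat W_\pm(s)\,e^{-ik\theta-ist}\varphi(\theta J+sv)\,ds\,d\theta.\tag{A1}$$
Every cosine here has an argument of modulus at most $\pi/2+0.1$. Using $g(J)\ge\epsilon$, we get
$$|\varphi(\theta J+sv)|\le e^{-c|\theta J+sv|^2}\le e^{-c'(N\theta^2+s^2|v|^2)} .$$
So (A1) is $O(1/(L\sqrt N))$. By (9), $\nu(\xi\cdot J=k)\le C/\sqrt N$ for all $k$, which implies (b).

(c) Use the notation (6), and let $\bar J,\bar v$ be the restrictions of $J,v$ to the complement of $I$. The Gram matrix of $J/\sqrt N$ and $v/\sqrt N$ has determinant at least $\epsilon^3$ and trace at most $2$. Restriction changes each entry by at most $d/N$. For $d\le cN$, the restricted matrix $\Gamma$ therefore has eigenvalues in $[c,2]$.

Apply (A1) to $\bar J,\bar v$, and substitute $(\theta,s)=x/\sqrt N$. For bounded $x$ we have $\varphi=e^{-x\cdot\Gamma x/2}+O(1/N)$, and throughout the range $|\varphi|\le e^{-c|x|^2}$. Uniformly in all parameters with $k\equiv N-d\pmod 2$,
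$$N\,\mathbb E_0\bigl[\mathbf 1_{X=k}W_-(\xi\cdot\bar v-t)\bigr]=4\pi\hat W_-(0)\,p_\Gamma\bigl(k/\sqrt N,\,t/\sqrt N\bigr)+o(1),$$
where $p_\Gamma$ is the centered Gaussian density with covariance $\Gamma$. The right side is at least $c$ when $|k|,|t|\le4\sqrt N$.

For uniform $\xi$, the Paley–Zygmund inequality gives $X_I^2\ge d/2$ with probability at least $1/12$. Chebyshev's inequality gives $|\sum_{i\in I}\xi_iv_i|\le4\sqrt d$ with probability at least $15/16$. Both events hold with probability at least $1/48$.

Condition on such entries in $I$. At least $\sqrt{d/2}$ integers $k$ of the right parity satisfy $|k|<|X_I|$ and $|k|\le4\sqrt N$. Summing over them and using $w\ge W_-$, we obtain
$$\mathbb E_0\bigl[\mathbf 1_{|X|<|X_I|}\,w(\xi\cdot v)\bigr]\ge c\sqrt d/N.$$
Division by $Z\le C/\sqrt N$ proves (c). $\square$

## Appendix B: Derivation of Eq. (11)

Let $\mathcal C$ consist of the two segments $\operatorname{Im}x=\pm1$, $|\operatorname{Re}x|\le\pi\sqrt N/2$, both oriented from left to right. Expanding $1/\sin$ in a geometric series on each segment gives, for odd $k$,
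$$\operatorname{sign}k=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{ikx/\sqrt N}\,dx}{\sqrt N\sin(x/\sqrt N)}.$$
Write $x=(x_1,x_2)$ and $y=(x_1J+x_2J')/\sqrt N$. Then
$$Z_\pm\,\nu_\pm[\sigma_J\sigma_{J'}]=-\frac1{4\pi^2}\iint_{\mathcal C^2}\frac{\int\hat W_\pm(s)\varphi(y+sv)\,ds}{N\sin(x_1/\sqrt N)\sin(x_2/\sqrt N)}\,dx_1dx_2.\tag{B1}$$
The reciprocal of the denominator has modulus at most $1$ and equals $1/(x_1x_2)+O(|x|/N)$.

We have $|\cos z|^2=1-\sin^2\operatorname{Re}z+\sinh^2\operatorname{Im}z$ and $|\operatorname{Im}y_j|\le2/\sqrt N$. Therefore
$$|\varphi(y+sv)|\le C\exp\Bigl(-\tfrac12\sum_j\sin^2(\operatorname{Re}y_j+sv_j)\Bigr).\tag{B2}$$
For a regular pair, the Gram matrix of $\hat v$, $J/\sqrt N$ and $J'/\sqrt N$ has trace $3$ and determinant at least $\epsilon^4$. Hence
$$|\operatorname{Re}y+sv|^2\ge c\bigl(|\operatorname{Re}x|^2+s^2|v|^2\bigr).\tag{B3}$$
In particular, $J$ and $J'$ agree in at least $cN$ entries and differ in at least $cN$ entries. On these two sets, $\operatorname{Re}y_j$ equals $J_jt_+$ and $J_jt_-$ respectively, where $t_\pm=\operatorname{Re}(x_1\pm x_2)/\sqrt N$. Note that $|t_+|+|t_-|\le\pi$. We divide (B1) into three regions.

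*Far region.* Suppose one of $t_\pm$ is farther than $1/5$ from $\pi\mathbb Z$. Since $|sv_j|\le0.1$, the bound (B2) is $Ce^{-cN}$, and the contribution is exponentially small.

*Corners.* Suppose $(t_+,t_-)$ is within $1/5$, in each coordinate, of $(\pm\pi,0)$ or $(0,\pm\pi)$. Then $\operatorname{Re}x$ is near a corner $x^*=(\pm1,\pm1)\pi\sqrt N/2$, and the denominator in (B1) has modulus at least $cN$. Subtracting $x^*$ from $x$ changes every $y_j$ by a multiple of $\pi$. So (B2) and (B3) give $|\varphi|\le Ce^{-c(|x-x^*|^2+s^2|v|^2)}$. The contribution is $O(1/(NL))$.

*Center.* Suppose $|t_\pm|\le1/5$, so that $|y_j+sv_j|\le1/2$. On this disc write $\log\cos z=-z^2/2+\omega(z)$. Then $|\omega'(z)|\le C|z|^3$ and $|\omega''(z)|\le C|z|^2$, and $\omega\le0$ on the real axis. Put
$$r(s)=\exp\sum_j\omega(sv_j)\le1,\qquad\tilde\varphi=r(s)\exp\Bigl(-\tfrac12\sum_j(y_j+sv_j)^2\Bigr).$$
By (B2) and (B3), both $\varphi(y+sv)$ and $\tilde\varphi$ have modulus at most $Ce^{-c(|x|^2+s^2|v|^2)}$. Their logarithms differ by at most
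$$C\sum_j|y_j|\bigl(|y_j|^3+|sv_j|^3\bigr)\le C\Bigl(\frac{|x|^4}N+\frac{|x|\,|s|^3|v|^2}{\sqrt N}\Bigr).$$
Use $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ and integrate. Since $L\le2\sqrt N$, replacing $\varphi$ by $\tilde\varphi$ changes (B1) by $O(1/(L^2\sqrt N))$.

Next, $\sum_j(y_j+sv_j)^2=Q(x)+(s|v|+\zeta)^2$, where
$$Q(x)=g^2x_1^2+2gg'\rho\,x_1x_2+g'^2x_2^2,\qquad\zeta=ax_1+a'x_2.$$
Regularity gives $|e^{-Q(x)/2}|\le Ce^{-c|x|^2}$. The integral over $s$ has become $e^{-Q(x)/2}G(\zeta)$, with
$$G(\zeta)=\int K(s)\,e^{-(s|v|+\zeta)^2/2}\,ds,\qquad K=\hat W_\pm\,r.$$
The function $G$ is entire and even, and $G(0)=Z_\pm$.

The bounds on $\omega'$ and $\omega''$ give $|K''(s)|\le C(1+s^2|v|^2)^2$. For $|v|\ge1$, two integrations by parts yield, on the strip $|\operatorname{Im}\zeta|\le2$,
$$|G''(\zeta)|=\frac1{|v|^2}\Bigl|\int K''(s)\,e^{-(s|v|+\zeta)^2/2}ds\Bigr|\le\frac{C(1+|\zeta|)^4}{L^3}.$$
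For $|v|<1$ the same bound follows by direct differentiation. Hence
$$G(\zeta)=Z_\pm+O\bigl(L^{-3}(a^2+a'^2)(1+|x|)^6\bigr),$$
and replacing $G(\zeta)$ by $Z_\pm$ changes (B1) by $O((a^2+a'^2)/L^3)$.

Finally, replace the denominator by $x_1x_2$ and extend the integration to the full lines $\operatorname{Im}x_j=\pm1$. This costs $O(1/(NL))$. What remains is $Z_\pm$ times
$$-\frac1{4\pi^2}\iint\frac{e^{-Q(x)/2}}{x_1x_2}\,dx_1dx_2 .$$
By Fourier inversion this is the expected product of the signs of two centered Gaussian variables with correlation $\rho$. By Sheppard's formula it equals $\frac2\pi\arcsin\rho$. Dividing by $Z_\pm\ge c/L$ gives Eq. (11). $\square$
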